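# ASYMPTOTIC NORMALITY OF THE KERNEL ESTIMATOR OF THE GINI INDEX: A PROOF BY CONCAVITY

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION AND STATEMENT OF THE PROBLEM

Income inequality is usually summarized by the Gini index $R$, the mean difference divided by twice the mean. When incomes are known only through a sample, one may estimate their density by the kernel method and take the index $\hat R$ of the fitted density. The main theorem of Conti and Giorgi (2001, Proposition 4) gives the limit law of $\hat R$ for a population with finite variance and nonzero mean. Its first part states that $\hat R$, suitably centred, is asymptotically normal however slowly the bandwidth $h$ tends to zero. Its second part states that the centre may be taken to be $R$ when $h=o(n^{-1/2})$, where $n$ is the sample size. Their proof uses the projection of a $U$-statistic whose kernel changes with $n$, a central limit theorem for triangular arrays, and the delta method.

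For the unsmoothed sample index several routes are available. Hoeffding (1948) treats it as a ratio of $U$-statistics, and Davidson (2009) approximates it directly by a sum of independent terms. The nonlinear part can also be controlled through the empirical distribution function; see Serfling (1980, Chapter 8) for $L$-statistics and Beutner and Zähle (2014) for $V$-statistics. Closest to the present note are Beare and Kaji (2026, Lemma 2.4 and Proposition 2.6). They split the integrated quantile process into a linear term and a nonnegative remainder, whose area is an integrated squared error and is controlled by its expectation. Smoothing moves the mean difference by $O(h)$, so the unsmoothed theory yields the second part of the theorem. This comparison does not yield the first part, where $h$ may be far larger than $n^{-1/2}$.

Here both parts are obtained from one short argument. The mean difference is a concave function of the distribution, and so lies below each of its tangents. This is the known nonnegativity of the energy distance (Székely and Rizzo, 2013), which we reprove. The step we add is to take the tangent at the *smoothed* population. The expected gap is then of order $1/n$ uniformly in the bandwidth, as one sees by counting the diagonal terms of a double sum. Since the gap has a sign, nothing else about it has to be computed.

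The tangent inequality is Proposition 1, and the resulting linear approximation is Proposition 2. The theorem is Proposition 3, stated with the misprints of the original corrected (Remark 2). The only limit theorems used are the law of large numbers, the central limit theorem for i.i.d. real variables, and Slutsky's lemma.

## 2. THE SMOOTHED MEAN DIFFERENCE: BASICS AND LINEAR APPROXIMATION

Let $X,X_1,X_2,\ldots$ be i.i.d. with finite mean $\mu\neq0$, and put

$$g(x)=\mathrm E|x-X|,\qquad \Delta=\mathrm E[g(X)],\qquad R=\frac{\Delta}{2\mu}.$$

Let $K$ be a probability density, symmetric about $0$, with $\int|u|K(u)\,du<\infty$. For a nonrandom bandwidth $h>0$, set $\hat f_h(x)=(nh)^{-1}\sum_{i=1}^nK((x-X_i)/h)$. The estimator is

$$\hat R=\frac{\hat\Delta}{2\hat\mu},\qquad \hat\Delta=\int_{\mathbb R^2}|x-y|\,\hat f_h(x)\hat f_h(y)\,dx\,dy,\qquad \hat\mu=\frac1n\sum_{i=1}^nX_i,$$

with $\hat R=0$, say, if $\hat\mu=0$. The moment condition on $K$ is no restriction, because $\hat\Delta$ is infinite without it.

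Let $U,U'$ have density $K$ and be independent of each other and of the $X$'s. Write $\Delta_K=\mathrm E|U-U'|$ and

$$W_h(x,y)=\mathrm E|x-y+h(U-U')|,\qquad g_h(x)=\mathrm E[W_h(x,X)],\qquad \Delta_h=\mathrm E[g_h(X)].$$

As Conti and Giorgi observe, the triangle inequality places $W_h(x,y)$ within $h\Delta_K$ of $|x-y|$. Therefore

$$|g_h(x)-g(x)|\le h\Delta_K\quad\text{for all }x,\qquad |\Delta_h-\Delta|\le h\Delta_K. \tag{1}$$

For a fixed sample, $\hat f_h$ is the average of the densities of the variables $X_i+hU$, so $\hat\Delta=n^{-2}\sum_{i,j}W_h(X_i,X_j)$. The $n$ diagonal terms equal $h\Delta_K$ and the others have mean $\Delta_h$. Hence

$$\mathrm E[\hat\Delta]=\Big(1-\frac1n\Big)\Delta_h+\frac{h\Delta_K}{n}. \tag{2}$$

*Proposition 1.* For every sample and every $h>0$,

$$Q:=\frac2n\sum_{i=1}^ng_h(X_i)-\Delta_h-\hat\Delta\ \ge\ 0. \tag{3}$$

*Proof.* Let $Y,Z$ be independent and integrable, with distribution functions $G,H$. The set of $t$ for which exactly one of $Y\le t$ and $Z\le t$ holds has length $|Y-Z|$. By Tonelli's theorem,

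$$D(G,H):=\mathrm E|Y-Z|=\int_{\mathbb R}(G+H-2GH)\,dt,$$

and consequently

$$2D(G,H)-D(H,H)-D(G,G)=2\int_{\mathbb R}(G-H)^2\,dt\ \ge\ 0.$$

Fix the sample, let $G$ have density $\hat f_h$, and let $H$ be the distribution function of $X+hU$. Then $D(G,H)=n^{-1}\sum_ig_h(X_i)$, $D(H,H)=\Delta_h$ and $D(G,G)=\hat\Delta$. ∎

*Proposition 2.* For every $n\ge1$ and every $h>0$,

$$\hat\Delta-\mathrm E[\hat\Delta]=\frac2n\sum_{i=1}^n\{g(X_i)-\Delta\}+\rho_n,\qquad \mathrm E|\rho_n|\le\frac{2h\Delta_K}{\sqrt n}+\frac{2\Delta}{n}. \tag{4}$$

*Proof.* Let $A=\frac2n\sum_i\{g_h(X_i)-g(X_i)\}$. Subtracting expectations in the definition of $Q$ gives

$$\rho_n=(A-\mathrm E[A])-(Q-\mathrm E[Q]).$$

The summands of $A$ are independent, so (1) gives $V[A]\le4h^2\Delta_K^2/n$. By (2) and (1),

$$\mathrm E[Q]=\Delta_h-\mathrm E[\hat\Delta]=\frac{\Delta_h-h\Delta_K}{n}\le\frac\Delta n.$$

Since $Q\ge0$, we have $\mathrm E|\rho_n|\le V[A]^{1/2}+2\mathrm E[Q]$, and (4) follows. ∎

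*Remark 1.* The choice of $H$ in Proposition 1 is what removes every condition on the rate of $h$. The tangent at the distribution function $F$ of $X$ would leave the gap $2\int(G-F)^2$. As $\mathrm E[G]=H$, its mean is $\mathrm E[Q]+2\int(H-F)^2$, and the extra term need not be $o(n^{-1/2})$ when $h$ decreases slowly.

## 3. ASYMPTOTIC DISTRIBUTION OF THE ESTIMATOR

It remains to divide by the sample mean.

*Proposition 3.* In the setting of Section 2, assume that $\sigma^2=V[X]$ is finite. Put $\sigma_1^2=V[g(X)]$ and

$$\sigma_R^2=\frac14\left\{4\frac{\sigma_1^2}{\mu^2}+\frac{\Delta^2\sigma^2}{\mu^4}-4\frac{\Delta}{\mu^3}\Big(\mathrm E\big[X_1|X_1-X_2|\big]-\mu\Delta\Big)\right\}. \tag{5}$$

(I) If $h\to0$ as $n\to\infty$, then

$$\sqrt n\left(\hat R-\frac{\mathrm E[\hat\Delta]}{2\mu}\right)\xrightarrow{d}N(0,\sigma_R^2).$$

(II) If $h=o(n^{-1/2})$, then

$$\sqrt n\,(\hat R-R)\xrightarrow{d}N(0,\sigma_R^2).$$

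*Proof.* (I) Write $R_n=\mathrm E[\hat\Delta]/(2\mu)$. By (1) and (2),

$$2|\mu|\,|R_n-R|\le h\Delta_K+\frac\Delta n\longrightarrow0. \tag{6}$$

Let $\psi(x)=g(x)-\Delta-R(x-\mu)$. The variable $\psi(X)$ has mean zero, and it has finite variance because $0\le g(x)\le|x|+\mathrm E|X|$. Inserting (4) in the identity $\hat\Delta/2-R_n\hat\mu=(\hat\Delta-\mathrm E[\hat\Delta])/2-R_n(\hat\mu-\mu)$, we get, whenever $\hat\mu\ne0$,

$$\hat\mu\sqrt n\,(\hat R-R_n)=\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i)+\frac{\sqrt n}{2}\rho_n-(R_n-R)\sqrt n\,(\hat\mu-\mu).$$

The last two terms tend to zero in $L^1$, by (4), (6) and $\sqrt n\,\mathrm E|\hat\mu-\mu|\le\sigma$. Also $\hat\mu\to\mu\neq0$ in probability. The central limit theorem and Slutsky's lemma now give the limit $N(0,V[\psi(X)]/\mu^2)$. This variance is (5), since

$$V[\psi(X)]=\sigma_1^2+R^2\sigma^2-2R\big(\mathrm E[Xg(X)]-\mu\Delta\big),\qquad \mathrm E[Xg(X)]=\mathrm E\big[X_1|X_1-X_2|\big].$$

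(II) If $h=o(n^{-1/2})$, then (6) gives $\sqrt n\,(R_n-R)\to0$, and (I) applies. ∎

*Remark 2.* Two formulas of Conti and Giorgi (2001) are misprinted. Their (11) is centred at $\mathrm E[\hat\Delta]/\mu$, which tends to $2R$ rather than $R$. Their (12) omits the factor $\sigma^2$ from the second term of (5), so that it is not scale invariant, and it has $2$ in place of $4$ in the third term. For the unit exponential law, $\mu=\sigma^2=\Delta=1$, $\sigma_1^2=1/3$ and $\mathrm E[Xg(X)]=3/2$. Formula (5) then gives the familiar value $1/12$, whereas the printed one gives $1/3$. The conditions $\mu\ne0$ and $\int|u|K(u)\,du<\infty$ are implicit in their definitions of $R$ and $\hat R$. Their assumptions that $X$ has a density and that $K$ is continuous are not needed here.

*Remark 3.* Three pieces of the earlier proof have disappeared. First, the sign of $Q$ and the mean (2) replace the reduction to a $U$-statistic and the calculation of its variance and of its covariance with its projection. No second moment of a double sum occurs, which is why (4) needs only $\mathrm E|X|<\infty$. Second, the summands $\psi(X_i)$ do not depend on $n$, so there is no Lindeberg condition to verify. Third, numerator and denominator enter through a single scalar sum, so their joint limit law is not required. The limit laws for $\hat\Delta$ in Propositions 2 and 3 of Conti and Giorgi are not used; when $\sigma^2<\infty$, they follow at once from (4), (6) and the central limit theorem.

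## RIASSUNTO

*Normalità asintotica dello stimatore nucleo dell'indice di Gini: una dimostrazione per concavità*

Si dà una breve dimostrazione del teorema di Conti e Giorgi, correggendone i refusi. Si suppone che la popolazione abbia varianza finita e media non nulla, che il nucleo sia una densità simmetrica con momento primo finito e che l'ampiezza di banda $h$ sia deterministica. Lo stimatore, opportunamente centrato, è asintoticamente normale se $h\to0$, e può essere centrato sul vero indice se $h=o(n^{-1/2})$. La differenza media stimata è maggiorata da una statistica lineare, con uno scarto atteso di ordine $1/n$ uniformemente in $h$. Il teorema centrale del limite classico conclude la dimostrazione.

## SUMMARY

*Asymptotic normality of the kernel estimator of the Gini index: a proof by concavity*

A short proof is given of the theorem of Conti and Giorgi, with its misprints corrected. The population has finite variance and nonzero mean, the kernel is a symmetric density with finite first moment, and the bandwidth $h$ is nonrandom. The estimator, suitably centred, is asymptotically normal whenever $h\to0$, and it may be centred at the true index if $h=o(n^{-1/2})$. The estimated mean difference is bounded above by a linear statistic, with an expected gap of order $1/n$ uniformly in $h$. The classical central limit theorem completes the proof.
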